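# Counting Colorings in the Broadcast Congested Clique: A Cube-Root Lower Bound, Nearly Tight for Triangle-Free Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $q>\alpha\Delta$ for a constant $\alpha>2$, the number of $q$-colorings of a graph can be approximated within error $\epsilon$ in $\tilde O(n^{1/3}/\epsilon^2)$ CongestedClique rounds (Sobel, arXiv 2025). We prove an unconditional communication lower bound for this problem. For $1/n\le\epsilon\le n^{0.49}$, approximating the count within a factor $e^\epsilon$ takes $\Omega(n^{4/3}/\epsilon^{2/3})$ bits across a vertex cut, even on bipartite graphs. In the *broadcast* CongestedClique this means $\Omega(n^{1/3}/(\epsilon^{2/3}\log n))$ rounds, although one coloring can be sampled there in $O(\log n)$ rounds. We also show that the bound is tight up to one logarithmic factor on triangle-free graphs. For every $\alpha>2$, we give a broadcast algorithm taking $O(n^{1/3}/\epsilon^{2/3}+\sqrt{\tau}/(q\epsilon))$ rounds on graphs promised to have at most $\tau$ triangles. In the original unicast model, our lower bound applies to messages and not to rounds.

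## 1 Introduction

Since the work of Jerrum, Valiant, and Vazirani [11], the usual way to count approximately has been to draw many random samples. Proper $q$-colorings of a graph with maximum degree $\Delta$ are a standard test case. For $q>\alpha\Delta$ with $\alpha>2$, Fischer and Ghaffari [6] and Feng, Hayes, and Yin [5] sample a nearly uniform coloring in $O(\log n)$ distributed rounds. Their Markov chain only asks each vertex to announce its color and its proposal.

Sobel [17] showed how to advance $n$ copies of this chain by one step in $O(n^{1/3})$ CongestedClique rounds, and obtained an $\tilde O(n^{1/3}/\epsilon^2)$ round counting algorithm. He asked whether counting can be much faster, and whether the dependence on $\epsilon$ can be reduced. His lower bound is a reduction from triangle detection. It is conditional, needs $\epsilon\le 1/(32n^2)$, and concerns a specially built Gibbs distribution.

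We give an unconditional lower bound for colorings themselves, which holds at constant $\epsilon$ and even for much coarser estimates. It identifies the right powers of both $n$ and $\epsilon$ for broadcast algorithms on triangle-free graphs.

### 1.1 Main Results

Throughout, $\alpha>2$ is fixed, $n$ is sufficiently large, $q$ is polynomially bounded in $n$, and $1/n\le\epsilon\le n^{0.49}$. Hidden constants may depend on $\alpha$. Let $Z$ be the number of proper $q$-colorings, and put

$$r_0=(n/\epsilon^2)^{1/3}.$$

An algorithm *$\epsilon$-counts* if it outputs $\ln Z\pm\epsilon$ with probability at least $3/4$. For $\epsilon\le 1/2$ this is the usual multiplicative guarantee, up to a factor of two in $\epsilon$.

**Theorem 1 (Lower Bound).** *There is a $q=\Theta(r_0)$ for which $\epsilon$-counting on bipartite $n$-vertex graphs with $q>\alpha\Delta$ requires:*

1. *$\Omega(nr_0)$ bits between two players who split the vertices in a fixed way, each knowing all edges incident to their own vertices;*
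2. *$\Omega(r_0/\log n)$ rounds in the broadcast CongestedClique;*
3. *$\Omega(nr_0/\log n)$ messages for any $O(n)$-round algorithm in the unicast CongestedClique.*

*These bounds hold even with shared randomness.*

Thus broadcast algorithms can sample in logarithmically many rounds, but need polynomially many to count even within a factor $\exp(n^{0.49})$. At $\epsilon=1/n$, the two players must exchange $\Omega(n^2)$ bits.

**Theorem 2.** *Suppose $q>\alpha\Delta$, and all vertices know an upper bound $\tau$ on the number of triangles. Then one can $\epsilon$-count in*

$$O\Big(r_0+\frac{\sqrt\tau}{q\epsilon}\Big)$$

*broadcast CongestedClique rounds, using only private randomness.*

**Corollary 3.** *On triangle-free graphs with $q>\alpha\Delta$, the broadcast round complexity of $\epsilon$-counting, in the worst case over $q$, lies between $\Omega\big(n^{1/3}/(\epsilon^{2/3}\log n)\big)$ and $O\big(n^{1/3}/\epsilon^{2/3}\big)$.*

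On these graphs, then, the bound of [17] survives the restriction to broadcast, and its factor $\epsilon^{-2}$ drops to $\epsilon^{-2/3}$. Under broadcast, neither exponent can be improved further.

Two limitations should be noted. For arbitrary graphs we can only take $\tau=nq^2$, and Theorem 2 gives $O(\sqrt n/\epsilon)$ rounds, which leaves a gap. Also, the shared exponent $1/3$ does not show that the algorithm of [17] is round-optimal in the unicast model.

### 1.2 Related Work

Lower bounds for estimating partition functions are known for algorithms that access the model through a sampling oracle, including those of Kolmogorov [12] and of Guo, Liu, Yang, Yin, and Zhang [9]. They do not constrain an algorithm that sees the graph. Sampling in the broadcast CongestedClique has recently been studied for spanning trees by Anari and Haqi [1].

Drucker, Kuhn, and Oshman [4] proved broadcast lower bounds for subgraph detection by placing two private graphs on opposite sides of a known cut. Our construction has this layout too. They also showed that even slightly superconstant round lower bounds for explicit problems in the unicast model would imply new circuit lower bounds. This is why we count messages in that model.

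We reduce from the correlation testing problem of Hadar, Liu, Polyanskiy, and Shayevitz [10], a relative of Gap-Hamming [3]. The closest work in technique is that of Gopalan, Meka, Raghavendra, Singhal, and Wigderson [8], who study estimating $\mathbb E f(x,y)$ when two players hold the distributions of $x$ and $y$. They cancel low-order sampling error in their protocols, and apply a change of basis to Gap-Hamming in their lower bounds. We use both ideas. In our setting the function is the logarithm of a chromatic polynomial, so interactions of every order must be controlled.

We obtain that control from the recursion for marginal ratios of Gamarnik, Katz, and Misra [7]. Liu, Sinclair, and Srivastava [13] used its contraction for $q\ge2\Delta$ to obtain a zero-free region whose width depends on $\Delta$. We need multivariate derivative bounds whose constants do not depend on $\Delta$, and we prove these. Truncation to small induced subgraphs follows Barvinok [2] and Patel and Regts [16]. Sampling subgraphs through a random vertex partition was used for triangle counting by Pagh and Tsourakakis [15].

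## 2 Technical Preliminaries

### 2.1 Broadcast Congested Clique

Each vertex of $G=(V,E)$ knows its ID, its neighbors' IDs, and the parameters $n,q,\epsilon$. In a unicast round it may send a different $O(\log n)$-bit message to every other vertex. In a broadcast round it sends one $O(\log n)$-bit message, which everyone receives. Local computation is unrestricted, as in [17]. A designated vertex outputs the answer. All costs are worst-case.

### 2.2 Testing Correlation

Let $\mathbb P_\rho$ be the law of $(\xi,\xi')\in\mathbb R^N\times\mathbb R^N$ in which the pairs $(\xi_i,\xi_i')$ are independent, each consisting of two standard Gaussians with correlation $\rho$. Alice holds $\xi$ and Bob holds $\xi'$.

**Theorem 4 ([10]).** *A randomized protocol that distinguishes $\mathbb P_0$ from $\mathbb P_\rho$, with success probability at least $0.7$ under each, uses $\Omega(1/\rho^2)$ bits. This holds for any $N$ and any number of rounds.*

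Indeed, inequality (10) of [10] bounds the KL divergence between the two transcript laws of an $L$-bit protocol by $\rho^2L$. Pinsker's inequality gives the statement.

We also use three standard facts.

* **(F1)** The signs of two standard Gaussians with correlation $\rho\ge0$ have correlation $\frac2\pi\arcsin\rho\ge\frac2\pi\rho$.
* **(F2)** On $d$ pairs, the likelihood ratio $d\mathbb P_\rho/d\mathbb P_0$ has second moment $(1-\rho^2)^{-d}$ under $\mathbb P_0$. So if $\rho^2\le1/2$ and $f$ depends on $d$ pairs, Cauchy–Schwarz gives $\mathbb E_\rho|f|\le e^{\rho^2d}(\mathbb E_0f^2)^{1/2}$.
* **(F3)** A polynomial $Y$ of degree two in independent uniform signs satisfies $\mathbb EY^4\le81(\mathbb EY^2)^2$. This is Bonami's lemma [14].

### 2.3 Expanding over Induced Subgraphs

For a vector $x$ and a set $S$, write $x_S=\prod_{v\in S}x_v$ and $\partial_S=\prod_{v\in S}\partial/\partial x_v$. Let $Z(U)$ count the proper $q$-colorings of $G[U]$. Let

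$$F(x)=\sum_{U\subseteq V}\phi(U)\,x_U$$

be the unique multilinear polynomial with $F(\mathbf 1_U)=\ln\big(Z(U)/q^{|U|}\big)$ for every $U$. By Möbius inversion, $\phi(U)$ depends only on $G[U]$ and $q$.

Our goal is to estimate $F(\mathbf 1)=\ln Z-n\ln q$. Greedy coloring gives $Z(U)\ge(q/2)^{|U|}$, so $|F|\le n$ on $[0,1]^V$. For nonempty $S$, define

$$D(S)=\max_{x\in[0,1]^V}|\partial_SF(x)|.$$

## 3 Our Results

### 3.1 Derivative Bounds for Colorings

Both theorems rest on the following estimate, whose proof is in Appendix A. It says that each vertex after the first in a mixed derivative costs a factor of about $1/q$.

**Lemma 5.** *There are $c\in(0,1)$ and $q_0$, depending only on $\alpha$, with the following property. If $q>\alpha\Delta$ and $q\ge q_0$, then every set $B$ of $b\ge1$ vertices satisfies*

$$\sum_{S\supseteq B}D(S)\,(2c)^{|S|-b}\le14\Big(\frac{b}{cq}\Big)^{b-1}.$$

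In particular, since $\phi(U)=\partial_UF(\mathbf 0)$, for nonempty $U$ we have

$$|\phi(U)|\le14\Big(\frac{|U|}{cq}\Big)^{|U|-1}.\tag{1}$$

The lower bound needs only (1). For the algorithm, we replace $F$ by a polynomial of logarithmic degree.

**Lemma 6.** *There are $K=O(\log n)$ and reals $a_0,\dots,a_K$ with $|a_k|\le2^{k+1}$, depending only on $n$ and $\alpha$, and a constant $C=C(\alpha)$, such that the following holds under the hypotheses of Lemma 5. Put*

$$P(x)=\sum_{|U|\le K}a_{|U|}\phi(U)x_U,\qquad P_S=\partial_SP(\mathbf 1).$$

*Then $|P(\mathbf 1)-F(\mathbf 1)|\le15/n^2$. Moreover, whenever $1\le|B|=b\le j$,*

$$\sum_{S\supseteq B,\ |S|=j}P_S^2\le C^{2j}(j/q)^{j-1}(b/q)^{b-1}.\tag{2}$$

*Proof.* Let $\mathcal D\subset\mathbb C$ be the open $c$-neighborhood of $[0,1]$. Take a conformal map $\psi$ from the unit disk onto $\mathcal D$ with $\psi(0)=0$, and let $w=\psi^{-1}(1)$.

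Suppose a real polynomial $p(t)=\sum_kp_kt^k$ is bounded by $M$ on $\mathcal D$. Every Taylor coefficient of $p\circ\psi$ is then at most $M$ in absolute value. Its Taylor polynomial of degree $K$, evaluated at $w$, is therefore within $M|w|^{K+1}/(1-|w|)$ of $p(1)$. Since $\psi(0)=0$, this value is a fixed linear combination of $p_0,\dots,p_K$. Taking real parts and a suitable $K=O(\log n)$ gives reals $a_k$ such that, for every real polynomial $p$,

$$\Big|p(1)-\sum_{k\le K}a_kp_k\Big|\le n^{-3}\sup_{\mathcal D}|p|.\tag{3}$$

The choice $p(t)=t^k$ shows $|a_k|\le2^{k+1}$.

For $t\in\mathcal D$, expand around $t_0\mathbf 1$, where $t_0$ is the nearest point of $[0,1]$. Lemma 5 with $b=1$ gives

$$|F(t\mathbf 1)|\le n+\sum_{S\ne\emptyset}D(S)c^{|S|}\le15n.$$

Applying (3) to $p(t)=F(t\mathbf 1)$ proves the first claim.

Now let $|S|=j\ge1$ and apply (3) to $p(t)=t^j(\partial_SF)(t\mathbf 1)=\sum_{U\supseteq S}\phi(U)t^{|U|}$. The same expansion gives

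$$|P_S|\le2\sup_{\mathcal D}|p|\le2^{j+1}\sum_{S'\supseteq S}D(S')c^{|S'|-j}.$$

At most $2^{|S'|-b}$ sets $S$ lie between $B$ and $S'$. Hence, with $C=56/c$,

$$\sum_{S\supseteq B,\ |S|=j}|P_S|\le2^{j+1}c^{b-j}\sum_{S'\supseteq B}D(S')(2c)^{|S'|-b}\le C^j(b/q)^{b-1}.$$

The case $b=j$ bounds each single $|P_S|$ by $C^j(j/q)^{j-1}$. Multiplying the two bounds gives (2). ∎

### 3.2 Fast Counting by Broadcast

We now prove Theorem 2. The vertices split into random groups and publish the edges inside each group. This gives an unbiased estimate of $P(\mathbf 1)$, but its variance is too large. They correct it using a cubic Taylor polynomial of $P$, centered at a second random point. The correction can be computed because any two edges among three vertices share an endpoint, and that endpoint sees both.

Let $r=\lceil C_1(r_0+\sqrt\tau/(q\epsilon))\rceil$ for a large constant $C_1$. Note that $r\ge n^{1/150}$. If $q\le2r$, then $\Delta<r$, and the vertices broadcast the whole graph in $r$ rounds. Otherwise $q\ge q_0$, and we set $g=\lceil q/r\rceil\le2q/r$.

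#### 3.2.1 Algorithm

**Initialization.** Each vertex $v$ picks a uniform group $\gamma(v)\in[g]$. Independently, it joins a reference set $R$ with probability $1/g$. It broadcasts both choices. Define the public vectors

$$\eta^i_v=g\cdot1[\gamma(v)=i]-1,\qquad\zeta_v=g\cdot1[v\in R]-1.$$

For a polynomial $Q$, define its sampling error

$$\mathcal LQ=\frac1g\sum_{i=1}^gQ(\mathbf 1+\eta^i)-Q(\mathbf 1).$$

**Publishing edges.** Each vertex $v$ broadcasts those of its neighbors that lie in its own group or in $R$. Given $\gamma(v)$, their number is binomial with mean at most $2\Delta/g\le r$. We abort if some vertex has more than $2r$ of them. By the Chernoff bound, this has probability at most $ne^{-r/3}=o(1)$.

The vector $\mathbf 1+\eta^i$ is supported on group $i$, whose induced subgraph is now public. So everyone can compute each $P(\mathbf 1+\eta^i)$.

**Computing the correction.** Taylor expansion at $\mathbf 1+\zeta$ gives

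$$P(x)=\sum_Bt_B\,(x-\mathbf 1-\zeta)_B,\qquad t_B=\partial_BP(\mathbf 1+\zeta)=\sum_{W\cap B=\emptyset}P_{B\cup W}\,\zeta_W.\tag{4}$$

Since $\mathbf 1+\zeta$ is supported on $R$, the coefficient $t_B$ is determined by $G[B\cup R]$. All adjacencies in this graph are public, except possibly those inside $B$.

For $|B|\le3$, everyone can therefore write $t_B$ as a multilinear polynomial in the at most three edge indicators inside $B$. Every setting of these indicators gives a graph of degree at most $\Delta+2<q$, so the required logarithms are defined. Let $\tilde t_B$ be this polynomial with its cubic monomial deleted, evaluated at the true indicators. Then $\tilde t_B=t_B$ unless $B$ is a triangle. Put

$$T(x)=\sum_{|B|\le3}\tilde t_B\,(x-\mathbf 1-\zeta)_B.$$

The number $\mathcal LT$ is a linear combination, with public coefficients, of a constant, single edge indicators, and products of two indicators that share a vertex. Assign each single indicator to its smaller endpoint and each product to the shared vertex. Every vertex sums its own terms, rounds the sum to within $\epsilon/(10n)$, and broadcasts it.

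These sums have magnitude $n^{O(K)}$, because $|a_k|\le2^{k+1}$, $g\le q$, and $|\phi(U)|\le2^{|U|}|U|\ln q$ for every $q$-colorable graph. So this step takes $O(\log n)$ rounds.

**Output.** The algorithm returns the following value, with the rounded $\mathcal LT$ in place of the exact one:

$$n\ln q+\frac1g\sum_{i=1}^gP(\mathbf 1+\eta^i)-\mathcal LT=n\ln q+P(\mathbf 1)+\mathcal L(P-T).$$

It uses $O(r)$ rounds in total.

#### 3.2.2 Analysis

**Lemma 7.** *For deterministic coefficients $e(B,W)$, indexed by disjoint sets, let $Q(x)=\sum_{B,W}e(B,W)\,\zeta_W(x-\mathbf 1-\zeta)_B$. Then*

$$\mathbb E(\mathcal LQ)^2\le\sum_{B,W}4^{|B\cup W|}g^{|B\cup W|-1}e(B,W)^2.$$

*Proof.* For nonempty $A$, let $\bar\eta_A=\frac1g\sum_i\eta^i_A$. Different vertices are independent, and

$$\mathbb E\eta_v^i=\mathbb E\zeta_v=0,\qquad\mathbb E(\eta_v^i)^2=\mathbb E\zeta_v^2=g-1,\qquad\mathbb E\eta^i_v\eta^{i'}_v=-1\quad(i\ne i').$$

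It follows that the $\bar\eta_A$ are pairwise orthogonal, with

$$\mathbb E\bar\eta_A^2=\frac{(g-1)^{|A|}+(-1)^{|A|}(g-1)}g\le g^{|A|-1}.$$

As $\zeta$ is independent of the groups, the variables $\bar\eta_A\zeta_{S\setminus A}$, for $\emptyset\ne A\subseteq S$, are pairwise orthogonal. Their second moments are at most $g^{|S|-1}$. Expanding $Q$ gives

$$\mathcal LQ=\sum_S\ \sum_{\emptyset\ne A\subseteq S}\bar\eta_A\zeta_{S\setminus A}\sum_{A\subseteq B\subseteq S}(-1)^{|B\setminus A|}e(B,S\setminus B).$$

Cauchy–Schwarz on the inner sum costs a factor $2^{|S|}$, and there are at most $2^{|S|}$ choices of $A$. ∎

*Proof of Theorem 2.* By (4), the polynomial $P-T$ has the form in Lemma 7. For $|B|\ge4$, its coefficients are $e(B,W)=P_{B\cup W}$. For a triangle $B$, the deleted cubic coefficient is a third difference in the edge indicators, so

$$e(B,W)=\sum_{E'\subseteq E(G[B])}(-1)^{|E'|}P^{\,G-E'}_{B\cup W}.$$

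Here the superscript names the graph from which $P$ is built. All other coefficients vanish.

We group the terms by $j=|B\cup W|\le K$. For terms with $|B|\ge4$, each set of size $j$ occurs at most $2^j$ times, and we sum (2) with $b=1$ over all vertices. For each triangle, we use Cauchy–Schwarz and apply (2) with $b=3$ to its eight subgraphs $G-E'$. Since $g/q\le2/r$, there is a constant $C'$ such that

$$\mathbb E\big(\mathcal L(P-T)\big)^2\le n\sum_{j=4}^K\Big(\frac{C'j}r\Big)^{j-1}+\frac\tau{q^2}\sum_{j=3}^K\Big(\frac{C'j}r\Big)^{j-1}.$$

Consecutive terms have ratio $O(K/r)=o(1)$. The right side is therefore

$$O\Big(\frac n{r^3}+\frac\tau{q^2r^2}\Big),$$

which is at most $\epsilon^2/20$ when $C_1$ is large. By Markov's inequality, $|\mathcal L(P-T)|\le\epsilon/2$ with probability at least $4/5$. Truncation and rounding add at most $15/n^2+\epsilon/10\le\epsilon/2$. Allowing for the abort, the algorithm succeeds with probability at least $4/5-o(1)\ge3/4$. ∎

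### 3.3 Lower Bound

We now prove Theorem 1. After the players remove the parts of $\ln Z$ that each can compute alone, what remains in our construction is essentially a signed count of 4-cycles. A Hadamard pattern on the cut makes this count sensitive to correlation between their inputs.

Choose a large integer constant $\Lambda>2\alpha$, and then a small constant $c_1>0$. Let $s$ be the largest power of two not exceeding $c_1r_0$, and set

$$q=\Lambda s,\qquad m=\lfloor n/(4s)\rfloor,\qquad N=ms^2,\qquad\rho=250/\sqrt N.$$

We have $n^{1/150}\le r_0\le n$. So for small $c_1$ and large $n$, we have $q\ge q_0$, $m\ge n/(8s)$, $m\ge250^2$, and $\rho^2\le1/2$.

**The gadget.** Let $H$ be the $s\times s$ Sylvester Hadamard matrix. It is symmetric, satisfies $H^2=sI$, and at least half of its entries are $1$. A gadget has four layers $V_1,\dots,V_4$, each a copy of $[s]$. Given $x,y\in\{\pm1\}^{[s]\times[s]}$, its edges are as follows.

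| Pair | Edge present when | Known to |
|---|---|---|
| $i\in V_1,\ j\in V_2$ | $x_{ij}=1$ | Alice |
| $j\in V_2,\ j'\in V_3$ | $H_{jj'}=1$ | both |
| $j'\in V_3,\ i'\in V_4$ | $y_{i'j'}=1$ | Bob |
| $i'\in V_4,\ i\in V_1$ | $H_{ii'}=1$ | both |

The gadget is bipartite and has degree at most $2s<q/\alpha$. Alice owns $V_1\cup V_2$ and Bob owns $V_3\cup V_4$. Each knows every edge incident to their own vertices. Define

$$\mathcal K=\{(ij,i'j'):H_{ii'}=H_{jj'}=1\},\qquad Y(x,y)=\sum_{(e,e')\in\mathcal K}x_ey_{e'}.$$

Then $k:=|\mathcal K|\ge s^4/4$. For uniform $x,y$, we have $\mathbb EY=0$ and $\mathbb EY^2=k$.

For a function $f(x,y)$, let

$$\mathcal Cf=f-\mathbb E_xf-\mathbb E_yf+\mathbb E_{x,y}f,$$

with all expectations uniform. This is the orthogonal projection onto the Fourier characters that contain at least one $x$ variable and at least one $y$ variable.

**Lemma 8.** *Let $f(x,y)$ be the value $F(\mathbf 1)$ for one gadget, and let $\kappa=\ln(1+(q-1)^{-3})$. For sufficiently large $\Lambda$ and uniform $x,y$,*

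$$\mathcal Cf=\frac\kappa4\,(Y+J),\qquad\mathbb EJ=0,\qquad\mathbb EJ^2\le C_2k/\Lambda^2,$$

*where $C_2$ depends only on $\alpha$.*

*Proof.* We have $\mathcal Cf=\sum_U\mathcal C\phi(U)$. The coefficient $\phi(U)$ depends only on variables whose two endpoints lie in $U$. So $\mathcal C\phi(U)=0$ unless $U$ meets all four layers.

Suppose $U$ has exactly one vertex in each layer. Then $G[U]$ is a forest or a 4-cycle. On a forest, $F(\mathbf 1_{U'})=|E(G[U'])|\ln(1-1/q)$ for every $U'\subseteq U$. This is quadratic in $\mathbf 1_{U'}$, so $\phi(U)=0$. A 4-cycle has $(q-1)^4+(q-1)$ colorings, and its proper induced subgraphs are forests, so there $\phi(U)=\kappa$.

Hence the set corresponding to $(e,e')\in\mathcal K$ has $\phi(U)=\kappa(1+x_e)(1+y_{e'})/4$, and the other such sets have $\phi(U)=0$. Together, the sets of size four contribute exactly $\kappa Y/4$.

The remainder is $\kappa J/4=\sum_{|U|\ge5}\mathcal C\phi(U)$, which has mean zero. Two of its terms are orthogonal unless they share a Fourier character, and in that case their sets share at least four vertices. Therefore

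$$\mathbb E(\kappa J/4)^2\le\sum_{|S|=4}\Big(\sum_{U\supsetneq S}\|\mathcal C\phi(U)\|_2\Big)^2.$$

A projection does not increase the norm. By (1), the inner sum is at most

$$14\sum_{i\ge1}\binom{4s}i\Big(\frac{i+4}{cq}\Big)^{i+3}\le\frac{14e^4}{(cq)^3}\sum_{i\ge1}(i+4)^3\Big(\frac{4e}{c\Lambda}\Big)^i=O\Big(\frac1{\Lambda q^3}\Big),$$

provided $\Lambda\ge8e/c$. Thus $\mathbb E(\kappa J/4)^2=O(s^4/(\Lambda^2q^6))$, with a constant depending only on $\alpha$. The lemma follows from $\kappa\ge1/(2q^3)$ and $k\ge s^4/4$. ∎

*Proof of Theorem 1.* Suppose two players can $\epsilon$-count with $L$ bits. We use their protocol to distinguish $\mathbb P_0$ from $\mathbb P_\rho$.

**Building the graph.** The players split $\xi$ and $\xi'$ into $m$ blocks of length $s^2$. Using the orthogonal matrix $\mathsf O=(H\otimes H)/s$, they set

$$x^{(\ell)}=\operatorname{sign}(\xi^{(\ell)}),\qquad y^{(\ell)}=\operatorname{sign}(\mathsf O\xi'^{(\ell)}),\qquad\ell\in[m].$$

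Let $G$ be the disjoint union of the resulting gadgets, padded with isolated vertices to have $n$ vertices. No communication is needed for this. The gadgets are independent under both laws. Under $\mathbb P_0$, all the signs are independent and uniform.

Write $f_\ell,Y_\ell,J_\ell$ for the values on gadget $\ell$. Then $\ln Z=n\ln q+\sum_\ell f_\ell$, and

$$\sum_\ell\mathcal Cf_\ell=\sigma(\hat Y+\hat J),\qquad\text{where}\quad\sigma=\frac\kappa4\sqrt{mk},\quad\hat Y=\frac{\sum_\ell Y_\ell}{\sqrt{mk}},\quad\hat J=\frac{\sum_\ell J_\ell}{\sqrt{mk}}.$$

**Estimating the statistic.** Alice can compute $\sum_\ell\mathbb E_yf_\ell$, Bob can compute $\sum_\ell\mathbb E_xf_\ell$, and $\mathbb E_{x,y}f$ is a public constant. They run the counting protocol. The player who does not hold the output then sends their sum to precision $\epsilon$, using $O(\log n)$ bits. With probability at least $3/4$, the other player now knows $\sum_\ell\mathcal Cf_\ell$ within $2\epsilon$. Also,

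$$\sigma^2\ge\frac{ms^4}{256q^6}\ge\frac n{2048\Lambda^6s^3}\ge\frac{\epsilon^2}{2048\Lambda^6c_1^3}.$$

For small $c_1$ we get $\sigma\ge2\epsilon$. So this player knows $\hat Y+\hat J$ within $1$.

**The main term.** Under $\mathbb P_0$, the variable $\hat Y$ has mean $0$ and variance $1$. Hence $\hat Y<10$ with probability at least $0.99$.

Under $\mathbb P_\rho$, take $(e,e')\in\mathcal K$. The entry $\mathsf O_{e'e}$ equals $1/s$, so within a block the Gaussians $\xi_e$ and $(\mathsf O\xi')_{e'}$ have correlation $\rho/s$. By (F1),

$$\mathbb E_\rho\hat Y\ge\sqrt{mk}\cdot\frac{2\rho}{\pi s}\ge\frac{\rho\sqrt N}\pi>79.$$

One gadget depends on $s^2$ Gaussian pairs, and $\rho^2s^2=250^2/m\le1$. So (F2) and (F3) give $\mathbb E_\rho Y_\ell^2\le9ek\le25k$. By independence, $\operatorname{Var}_\rho\hat Y\le25$. Chebyshev's inequality gives $\hat Y>29$ with probability at least $0.99$.

**The remainder.** Lemma 8 and independence give $\mathbb E_0\hat J^2\le C_2/\Lambda^2$. Applying (F2) to all $N$ pairs gives

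$$\mathbb E_\rho|\hat J|\le e^{250^2}\sqrt{C_2}/\Lambda.$$

We can therefore fix $\Lambda$, depending only on $\alpha$, so that $|\hat J|\le1$ with probability at least $0.99$ under both laws.

**The test.** The player answers "correlated" if the estimate of $\hat Y+\hat J$ exceeds $20$. Under each law this is correct with probability at least $0.75-0.02>0.7$. Theorem 4 gives

$$L+O(\log n)=\Omega(\rho^{-2})=\Omega(ns)=\Omega(nr_0),$$

which proves the first claim.

For the other two claims, each player simulates their own vertices. A broadcast round costs $O(n\log n)$ bits, which proves the second. For a unicast algorithm, the players forward each message that crosses the cut, together with its sender and receiver. They spend $O(1)$ further bits to mark the end of each round. An algorithm with $M$ messages and $O(n)$ rounds thus costs $O(M\log n+n)$ bits. Since $r_0\to\infty$, the third claim follows. ∎

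## 4 Conclusion

Counting colorings by broadcast is polynomially harder than sampling one, even when $q/\Delta$ is a large constant. On triangle-free graphs with $q>\alpha\Delta$, its worst-case round complexity is $n^{1/3}/\epsilon^{2/3}$ up to a logarithmic factor. The same feature explains both bounds. On three vertices that do not form a triangle, some vertex sees every edge. On a 4-cycle, two opposite edges can be hidden from each other's endpoints.

For arbitrary graphs at constant $\epsilon$, the exponent lies between $1/3$ and $1/2$. The only part of the cubic Taylor correction that our algorithm omits is a weighted triangle count. Every triangle is fully visible to one side of any vertex cut, so closing the gap from below appears to need an argument with more than two players. A superconstant lower bound on unicast rounds for colorings also remains open.

## A Derivative Bounds for Colorings

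*Proof of Lemma 5.* Choose $q_0\ge8$ so that $q\ge q_0$ and $q>\alpha\Delta$ imply $q-\Delta-1\ge q/2$.

**Adding a blank label.** An *instance* $I=(W,L)$ consists of a set $W\subseteq V$ and lists $L_u\subseteq[q]$ for $u\in W$. We require that $q-|L_u|$ is at most the number of neighbors of $u$ outside $W$.

Fix $x\in[0,1]^V$. Each $u\in W$ receives either the blank label $0$, with weight $1-x_u$, or a color in $L_u$, with weight $x_u/q$. Adjacent vertices may not share a color, but both may be blank. Let $\mathcal Z_I(x)$ be the total weight of these labelings. It is a polynomial in $x$. It is also a convex combination of normalized list-coloring counts, so greedy coloring shows that it is positive on $[0,1]^V$.

Let $\mathcal F=\ln\mathcal Z_I$ for the instance with $W=V$ and full lists. It agrees with $F$ on $\{0,1\}^V$. The multilinear function $\partial_SF$ takes its extreme values at corners of the cube. At a corner it is a mixed difference of $F$, and hence of $\mathcal F$. This difference is the integral of $\partial_S\mathcal F$ over a face of the cube. Therefore

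$$D(S)\le\max_{x\in[0,1]^V}|\partial_S\mathcal F(x)|.\tag{5}$$

**The recursion.** Fix an instance $I$ and $v\in W$. For $a\in\{0,\dots,q\}$, let $I^a$ be the instance obtained by deleting $v$ and removing $a$ from its neighbors' lists. Removing $0$ does nothing. Put

$$h_a=h_a^{I,v}=\ln(\mathcal Z_{I^a}/\mathcal Z_{I^0}).$$

These functions do not depend on $x_v$, and $h_0=0$. For a color $a$, the value $e^{h_a}$ is the probability in $I^0$ that no neighbor of $v$ uses $a$. So $h_a\le0$. The sum $\sum_{a\in L_v}e^{h_a}$ is the expected number of colors available to $v$, which is at least $q-\Delta$. Thus

$$\nu(x_v,h):=\frac{\mathcal Z_I}{\mathcal Z_{I^0}}=1-x_v+\frac{x_v}q\sum_{a\in L_v}e^{h_a}\ge\frac{q-\Delta}q\ge\frac12.$$

The probability in $I$ that $v$ has color $a$ is

$$p_a(x_v,h)=1[a\in L_v]\,\frac{x_ve^{h_a}}{q\nu}\le\frac1{q-\Delta}.$$

Set $p_0=0$ by convention, and define $\Phi_{ab}=\ln(1-p_a)-\ln(1-p_b)$.

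Let $u_1,\dots,u_d$ be the neighbors of $v$ in $W$. Given $a,b\in\{0,\dots,q\}$, let $I_i$ be the instance obtained by deleting $v$, removing $a$ from the lists of $u_1,\dots,u_{i-1}$, and removing $b$ from those of $u_{i+1},\dots,u_d$. Removing $a$ from the list of $u_i$ as well multiplies $\mathcal Z_{I_i}$ by $1-p_a$, computed at $u_i$ in $I_i$. The same holds for $b$. Telescoping from $I^b$ to $I^a$ gives

$$h_a^{I,v}-h_b^{I,v}=\sum_{i=1}^d\Phi_{ab}\big(x_{u_i},h^{I_i,u_i}\big),\tag{6}$$

where the $i$th term uses the list $L_{u_i}$.

**First derivatives.** Consider a real direction $w=(w_1,\dots,w_q)$ for $h$, and put $w_0=0$. The number $\bar w=\sum_{a\ge1}p_aw_a$ is a convex combination of $w_0,\dots,w_q$. The derivative of $\Phi_{ab}$ in direction $w$ is

$$-\frac{p_a}{1-p_a}(w_a-\bar w)+\frac{p_b}{1-p_b}(w_b-\bar w).$$

Both fractions lie in $[0,2/q]$. So both products lie in the interval $\frac2q[\min w-\bar w,\ \max w-\bar w]$, which contains zero. The derivative therefore has absolute value at most

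$$\frac2q\max_{0\le a',b'\le q}|w_{a'}-w_{b'}|.\tag{7}$$

**Higher derivatives.** Start from a point $(x_u,h)$ that arises from an instance, and move each coordinate by a complex number of modulus at most $1/20$. Then $\nu$ changes by at most

$$\tfrac1{20}+\tfrac1{20}e^{1/20}+(e^{1/20}-1)<\tfrac16.$$

On this polydisk we thus have $|\nu|\ge1/3$ and $|p_a|\le4/q\le1/2$. So $\Phi_{ab}$ is analytic there, with $|\Phi_{ab}|\le16/q$. The function

$$\Psi=\frac{\partial\ln\nu}{\partial x_u}=\frac{-1+\frac1q\sum_{a\in L_u}e^{h_a}}\nu$$

is also analytic there, with $|\Psi|\le7$.

Suppose an analytic function is bounded by $M$ on this polydisk. By Cauchy's estimate, its $k$th derivative at the center, in directions $w^1,\dots,w^k$, has absolute value at most

$$M(20k)^k\prod_i\|w^i\|_\infty\le M\,k!\,55^k\prod_i\|w^i\|_\infty.\tag{8}$$

We will combine this with the chain rule for distinct variables,

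$$\partial_S\big[\Phi(y(x))\big]=\sum_{k\ge1}\frac1{k!}\sum_{(B_1,\dots,B_k)}\Phi^{(k)}\big[\partial_{B_1}y,\dots,\partial_{B_k}y\big].\tag{9}$$

The inner sum runs over ordered partitions of $S$ into nonempty blocks.

**The induction.** Let $\delta=1-2/\alpha$, $\mu=\delta/10^5$, and $c=\delta\mu/15000$. Fix weights $z_u\ge0$ such that

$$\sum_{u\sim v}z_u\le2cq\quad\text{for every }v\in V.\tag{10}$$

For nonempty $S$, let $M^\ell_v(S)$ be the maximum of $|\partial_S(h_a^{I,v}-h_b^{I,v})|$. The maximum is over all instances with $v\in W$ and $|W|\le\ell$, all $a,b\in\{0,\dots,q\}$, and all $x\in[0,1]^V$. We claim that

$$\sum_{S\ne\emptyset}M_v^\ell(S)\,z_S\le\mu\quad\text{for all }v\text{ and }\ell.\tag{11}$$

For $\ell=1$, every $h_a$ is zero. Assume (11) for $\ell$. Consider a term of (6) for an instance with at most $\ell+1$ vertices. Write $u=u_i$ and $y=(x_u,h^{I_i,u})$. Then

$$\|\partial_By\|_\infty\le M_u^\ell(B)+1[B=\{u\}].$$

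Apply (9), using (7) for the $h$ part of the $k=1$ term and (8) for everything else. This bounds the $S$-derivative of the term by

$$\Gamma_u(S)=\frac2qM^\ell_u(S)+\frac{16\cdot55}q1[S=\{u\}]+\frac{16}q\sum_{k\ge2}55^k\sum_{(B_1,\dots,B_k)}\prod_{j=1}^k\big(M_u^\ell(B_j)+1[B_j=\{u\}]\big).$$

This bound does not depend on $I$, $a$, $b$, or $x$. Hence $M_v^{\ell+1}(S)\le\sum_{u\sim v}\Gamma_u(S)$.

The block $\{u\}$ occurs at most once in a partition, and $55\mu\le1/2$. Therefore

$$\sum_{S\neq\emptyset}\Gamma_u(S)z_S\le\frac{2\mu}q+\frac{16}q\Big(\sum_{k\ge2}(55\mu)^k+z_u\sum_{k\ge1}k\,55^k\mu^{k-1}\Big)\le\frac{2\mu+96800\mu^2+3520z_u}q.$$

The vertex $v$ has at most $q/\alpha\le q/2$ neighbors. Summing over them and using (10),

$$\sum_{S\ne\emptyset}M_v^{\ell+1}(S)z_S\le(1-\delta)\mu+48400\mu^2+7040c\le\mu.$$

This proves (11).

**Finishing the proof.** For the full instance, $\partial_v\mathcal F=\Psi(x_v,h^{I,v})$. Differentiate further in variables other than $x_v$. By (5), (8), (9), and (11),

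$$\sum_{S\ni v}D(S)\,z_{S\setminus\{v\}}\le7\sum_{k\ge0}(55\mu)^k\le14.$$

Given $B$ of size $b$, choose $v\in B$ and $z_u=2c+\frac{cq}b1[u\in B]$. These weights satisfy (10), since $2c\Delta+cq\le2cq$. Every $S\supseteq B$ has

$$z_{S\setminus\{v\}}\ge(cq/b)^{b-1}(2c)^{|S|-b}.$$

Substituting this into the previous inequality proves the lemma. ∎
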